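# Convex Variable Robustness Control: Sharper Risk Rates through Resampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Variable robustness control improves a min-max design in $d$ variables by discarding $k$ out of $N$ independent scenarios. For convex costs with unique min-max solutions, Campi and Garatti bounded the probability of violation, for all $k\le\bar k$ at once, by $k/N$ plus a margin. For $k\gg d$ this margin contains a term of order $\sqrt{kd\ln(k/d)}/N$. We show that, under the same assumptions, the factor $\ln(k/d)$ can be eliminated by modifying the designs, at no loss of performance. A resampling procedure turns any design that violates at most $k$ scenarios, the greedy one included, into a design whose performance level is no worse. With confidence $1-\beta$, and simultaneously for all $k\le\bar k$, the refined design has margin at most
$$\frac{\sqrt{2kL}+9\sqrt{k(d+1)}+38(d+1+L)}{N},\qquad L=\ln\frac1\beta+\ln\ln(\bar k+3).$$
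The number of additional convex programs per design is polylogarithmic in $\bar k/\beta$. In a bound of this form, no procedure that preserves the performance of arbitrary input designs can lower the coefficient of $\sqrt{2kL}$ or dispense with the term $\sqrt{k(d+1)}$. The gain is in the rate and shows numerically only for extremely large $k/d$. The earlier bound remains valid for the refined designs.

***Index Terms*—** robust control, scenario approach, constraint removal, randomized algorithms, chaining.

## I. INTRODUCTION

A designer who accepts a small probability of missing a performance target can often obtain a much better target in return. Variable robustness control (VRC), introduced by Campi and Garatti in [1] and further discussed in [2], makes this exchange computable. One draws $N$ instances of the uncertainty, called scenarios, and discards them progressively by a greedy rule. The outcome is a list of designs, one for each number $k$ of discarded scenarios. Theorem 1 of [1] attaches to each design a bound $\varepsilon_k$ on the probability that its performance level is violated.

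The margin $\varepsilon_k-k/N$ is the price of judging a design on the data that produced it. In [1], this price covers every design that could have resulted from discarding $k$ scenarios. The bound is therefore indifferent to the removal rule, but the number $d$ of design variables gets multiplied by $\ln(k/d)$. Tighter bounds are known for special removal rules. These rules, however, do not let the designer choose the discarded scenarios so as to improve performance.

This paper shows that, for convex problems with unique solutions, one can keep a free choice of the removal rule and still avoid the factor $\ln(k/d)$. The designer first computes a design by any method. A few convex programs are then solved on random subsets of the scenarios that this design satisfies. The design is replaced whenever one of the solutions violates distinctly fewer scenarios. The performance level never deteriorates, and the final design obeys the bound displayed in the abstract. The cost of certifying all $k\le\bar k$ together also drops, from $\ln\bar k$ to $\ln\ln\bar k$.

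PART I reviews the available guarantees and explains the idea. PART II gives the algorithm and the main theorem. Two examples in Section IV show how far the result is optimal. All proofs are in the Appendix.

## II. PART I – REFINEMENT BY RESAMPLING: PRINCIPLES

Let $\ell(\theta,\delta)$ be a real-valued cost, where $\theta\in\mathbb R^d$ collects the design variables and the uncertain element $\delta\in\Delta$ has probability law $\Pr$. A *design* is a pair $x=(\theta,\ell)$ formed by a value of $\theta$ and a performance level. Its *violation probability* is
$$V(x):=\Pr\{\delta\in\Delta:\ \ell(\theta,\delta)>\ell\}.$$

### A. Alternative ways to certify a design

**Unrestricted removal.** The scenario approach [3], [4] replaces $\Delta$ with $N$ independent samples. The greedy procedure of [1] produces designs $x_k^*$, $k=0,\dots,\bar k$, where $x_k^*$ violates exactly $k$ samples. Theorem 1 of [1] requires Assumptions 1 and 2 below and termination of the greedy procedure. It states that, with probability at least $1-\beta$, $V(x_k^*)\le\varepsilon_k$ for all $k\le\bar k$, where
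$$\binom{d+k}{k}\sum_{i=0}^{d+k}\binom Ni\varepsilon_k^i(1-\varepsilon_k)^{N-i}=\frac{\beta}{\bar k+1}.\tag{1}$$
Bounds with the same binomial prefactor hold for general removal rules [5], [6], and a combinatorial version of the question is studied in [7]. The prefactor is the source of the term $d\ln(k/d)$. A similar logarithm is unavoidable for general sample compression schemes that make errors on the sample [8]. To remove it, one must therefore use more than the fact that few scenarios determine the solution.

**Structured removal.** Romao, Papachristodoulou and Margellos [9] obtain a bound with no prefactor for a cascade that discards whole sets of support scenarios in turn; see also [10]. The cascade prescribes which scenarios are discarded, and it need not match the performance of the greedy design. Calafiore [11] certifies optimal and sequential discarding through the size of a subsample that determines the decision. After optimal discarding, this size can be of order $kd$.

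**Validation.** One can also design on part of the data and count violations on the remainder, as in [12], [13]. The certificate then concerns a design obtained from fewer scenarios, and it says nothing about the level reached by an arbitrary heuristic on the whole sample.

To our knowledge, no earlier method matches the performance of an arbitrary removal rule, avoids the factor $\ln(k/d)$, and requires no combinatorial search.

### B. Discussion about refinement

Take a design $x$ that violates $k$ scenarios. Retain each of the other scenarios with probability $t$, and let $y$ solve the min-max problem on the retained ones. The level of $y$ is no worse than that of $x$. On average, $y$ violates at most $(d+1)/t$ scenarios that $x$ satisfies.

There are now two possibilities. If $y$ satisfies many of the scenarios violated by $x$, then $y$ is better on the sample and we adopt it. Otherwise $x$ and $y$ disagree on only about $d/t$ scenarios. A design that resists replacement is thus well approximated by solutions of small random problems.

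The coarsest approximation, with $t$ of order $d/k$, has a statistical complexity of order $d$ rather than $d\ln(k/d)$. Finer approximations have a higher complexity, but they differ from one another on so few scenarios that their contribution is of no larger order.

Several ingredients come from earlier work.

- Resampling among the data that the current model fits is the local optimization step of LO-RANSAC [14] in computer vision.
- The estimate $(d+1)/t$ is the sampling lemma of Gärtner and Welzl [15]. Our comparison of two sampling rates is an argument in the style of Clarkson and Shor [16].
- The use of subsamples to remove a logarithm from a covering estimate goes back to Haussler [17].
- Our deviation inequalities follow the PAC-Bayesian method for compressed samples [18] and for differences of losses [19]. PAC-Bayesian bounds were combined with chaining by Audibert and Bousquet [20].

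The contribution here is to show that a short resampling search forces a chain of approximations to exist, for every input design and with no bound on the Vapnik–Chervonenkis dimension.

## III. PART II – REFINEMENT BY RESAMPLING: ALGORITHMS

We work under the two assumptions of [1].

*Assumption 1 (convexity):* The map $\theta\mapsto\ell(\theta,\delta)$ is convex for each $\delta\in\Delta$. ⋆

*Assumption 2 (uniqueness):* For each finite nonempty $F\subseteq\Delta$, the function $\max_{\delta\in F}\ell(\cdot,\delta)$ has exactly one minimizer. ⋆

Measurability of all the quantities involved is taken for granted.

### A. The Refined VRC Algorithm

Let $\delta^{(1)},\dots,\delta^{(N)}$ be independent with law $\Pr$, and write $[N]=\{1,\dots,N\}$. For a design $x=(\theta,\ell)$, put
$$A(x)=\{i\in[N]:\ell(\theta,\delta^{(i)})>\ell\},\qquad v(x)=|A(x)|,\qquad G(x)=[N]\setminus A(x).$$
For nonempty $Z\subseteq[N]$, let $x_Z=(\theta_Z,\ell_Z)$ be the minimizer and the optimal value of
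$$\min_{\theta\in\mathbb R^d}\ \max_{i\in Z}\ \ell(\theta,\delta^{(i)}).\tag{2}$$
We also set $x_\emptyset=(0,-\infty)$, a design that violates every scenario.

*Definition 1 (thinning):* A *$t$-thinning* of a set is a random subset that contains each element independently with probability $t$. ⋆

Given $\bar k$ and $\beta$, we use the constants
$$p=d+1,\quad L=\ln\frac1\beta+\ln\ln(\bar k+3),\quad D=p+L,$$
$$c=\frac{100D}{p},\quad \gamma=1+\frac1{5\sqrt D},\quad M=\left\lceil\log_2\frac{2(\bar k+1)^2}{\beta}\right\rceil.$$

A *candidate at level $k$* is any design $x_k^\circ=(\theta_k^\circ,\ell_k^\circ)$ with $v(x_k^\circ)\le k$. It may depend on the scenarios in an arbitrary way.

---

**Procedure for refining a candidate $x_k^\circ$**

1. Let $K$ be the smallest of the numbers $D\gamma^r$, $r=0,1,\dots$, that is at least $k$. Set $s=p/(K+p)$.
   IF $cs\ge1$ THEN set $J=0$, ELSE let $J$ be the smallest positive integer with $c^J\ge10\ln(1/s)$.
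   Set $t_j=c^js$ for $j=1,\dots,J$.
2. Set $x=x_{G(x_k^\circ)}$.
3. FOR $j=1,\dots,J$, REPEAT $M$ times:
   - 3.1. draw a fresh $t_j$-thinning $Z$ of $G(x)$ and compute $x_Z$;
   - 3.2. IF $v(x_Z)<v(x)-p/t_j$ THEN set $x=x_Z$ and restart point 3.
4. RETURN $\tilde x_k=(\tilde\theta_k,\tilde\ell_k):=x$.

---

One execution of 3.1–3.2 is called a *trial*, and the trial *succeeds* if $x$ is replaced. Appendix A checks that every $t_j$ is less than 1. The complete algorithm is as follows.

---

**Refined VRC Algorithm**

INPUT: $N$, $\bar k$, $\beta$. OUTPUT: $\tilde x_k$ and $\tilde\varepsilon_k$ for $k=0,\dots,\bar k$.

1. Draw $N$ independent scenarios.
2. Compute candidates $x_0^\circ,\dots,x_{\bar k}^\circ$, by the greedy procedure of [1] or by any other method.
3. Refine each candidate and RETURN $\tilde x_k$.
4. RETURN
$$\tilde\varepsilon_k=\frac kN+\frac{\sqrt{2kL}+9\sqrt{k(d+1)}+38(d+1+L)}{N}.\tag{3}$$

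---

In the next theorem, probabilities refer to the scenarios and to all auxiliary randomization.

***Theorem 1:*** Let Assumptions 1 and 2 hold, and let $d\ge1$, $0\le\bar k<N$ and $\beta\in(0,1)$. The following statements hold for every method of producing the candidates.

**(i)** For each $k$, $\tilde\ell_k\le\ell_k^\circ$ and $v(\tilde x_k)\le k$. Refining one candidate requires at most $C\ln^4\big((\bar k+3)/\beta\big)$ programs of the form (2), where $C$ is an absolute constant.

**(ii)** With probability at least $1-\beta$, $V(\tilde x_k)\le\tilde\varepsilon_k$ for all $k=0,\dots,\bar k$.

**(iii)** If $d+\bar k<N$, then with probability at least $1-\beta$, $V(\tilde x_k)\le\varepsilon_k$ for all $k=0,\dots,\bar k$, where $\varepsilon_k$ is given by (1). ⋆

To prove (ii), we write $V(\tilde x_k)$ as a telescoping sum along solutions of thinned problems at the rates $t_1<\dots<t_J<1$. Each increment is then compared with its empirical counterpart. The details are in Appendix A.

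### B. Further comments on $\tilde\varepsilon_k$ and $\tilde x_k$

**Comparison with $\varepsilon_k$.** The logarithm belongs to the exact solution of (1), and not only to its explicit upper estimates. For $k=\bar k\ge8$, Appendix B shows that
$$\lim_{N\to\infty}(N\varepsilon_k-k)\ \ge\ \sqrt{2k\left(d\ln\Big(1+\frac kd\Big)+\ln\frac1\beta\right)}.\tag{4}$$
For fixed $\beta$, the ratio of $N\tilde\varepsilon_k-k$ to the right-hand side of (4) tends to zero as $k/d\to\infty$. If $d$ is fixed as well, then $N\tilde\varepsilon_k-k\sim\sqrt{2k\ln\ln k}$, and the dimension disappears from the leading term of the margin.

The constants 9 and 38 have not been optimized, and (3) falls below $\varepsilon_k$ only when $k/d$ is extremely large. In the simulation example of [1], for instance, $\varepsilon_k$ is smaller. By (iii), refinement never forfeits that guarantee. The minimum of the two bounds holds with confidence $1-2\beta$.

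**Designs covered by the theorem.** Statement (ii) is about the refined designs. A greedy design is left unchanged by point 2 of the procedure, so it is returned as it is whenever no trial succeeds. We make no claim that (3) holds for a greedy design that gets replaced.

**Role of the assumptions.** Statements (i) and (ii) need no non-degeneracy condition, and $\Pr$ may have atoms. Convexity enters their proof only through Helly's theorem applied to sublevel sets. They therefore hold for quasi-convex costs too.

## IV. TWO EXAMPLES

The following problems satisfy Assumptions 1 and 2. They limit what any refinement can achieve.

*Example 1.* Let $\ell(\theta,\delta)=\|\theta\|^2+\delta$, with $\delta$ uniform on $[0,1]$. The greedy level $\ell_k^*$ is the $(k+1)$-th largest scenario. Every design with level at most $\ell_k^*$ has $V\ge1-\ell_k^*$. A valid margin must therefore absorb the fluctuations of all these order statistics at once.

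*Example 2.* Let $d=2n$, and let $\xi_0,\dots,\xi_d$ be the vertices of a regular simplex in $\mathbb R^d$ with unit edges. Take $\Delta=\{0,\dots,d\}$ and $\ell(\theta,j)=\|\theta-\xi_j\|^2$. Each $j\ge1$ has probability $m/N$, where $N\ge(d+1)m$, and $j=0$ has the remaining probability.

From each pair $\{2i-1,2i\}$, discard a vertex that was drawn no more often than the other. Consider the smallest ball containing the remaining $n+1$ vertices. The smallest ball containing $r$ vertices has squared radius $(r-1)/(2r)$, which increases strictly with $r$. Hence every design whose level is at most that of this ball misses at least $n$ vertices, and has $NV\ge nm$. The number of discarded scenarios, on the other hand, is typically below $nm$ by an amount of order $n\sqrt m$.

These examples lead to the next result, proved in Appendix C.

***Theorem 2:*** Let $C_0,C_1,C_2\ge0$ be constants. Consider a rule, possibly randomized, with unlimited computing power and knowledge of $\Pr$. Suppose that, for all problems, parameters and candidates allowed in Theorem 1, it returns designs with $\tilde\ell_k\le\ell_k^\circ$ such that, with probability at least $1-\beta$,
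$$NV(\tilde x_k)\le u_k:=k+C_0\sqrt{2kL}+C_1\sqrt{k(d+1)}+C_2(d+1+L)\quad\text{for all }k\le\bar k.\tag{5}$$
Then $C_0\ge1$ and $C_1\ge1/\sqrt{2\pi}$.

The conclusion $C_0\ge1$ holds even if (5) is required only for greedy candidates, for one fixed $d$, and for either $\beta=1/2$ or $\beta=e^{-\sqrt{\bar k}}$. ⋆

The two choices of $\beta$ isolate the two summands of $L$, so each of them enters the square root in (3) with the best possible coefficient. The lower bound on $C_1$ uses the candidate of Example 2, which is not a greedy one.

## APPENDIX

### A. Proof of Theorem 1

**Elementary facts.** Fix the scenarios, and let $Z\subseteq Z'\subseteq[N]$.

- **(F1)** $A(x_Z)\cap Z=\emptyset$ and $\ell_Z\le\ell_{Z'}$.
- **(F2)** $x_{Z'}=x_Z$ if and only if $A(x_Z)\cap Z'=\emptyset$.
- **(F3)** $Z$ has a subset $B$, called a basis, with $|B|\le p$ and $x_B=x_Z$.

Fact (F1) is immediate, and it gives the "only if" part of (F2). The case $Z=\emptyset$ of (F2) and (F3) is trivial, so let $Z\neq\emptyset$. If $A(x_Z)\cap Z'=\emptyset$, then $\theta_Z$ attains on $Z'$ the value $\ell_Z\le\ell_{Z'}$, and Assumption 2 gives $x_{Z'}=x_Z$.

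For (F3), the convex sets $\{\theta:\ell(\theta,\delta^{(i)})<\ell_Z\}$, $i\in Z$, have empty intersection. By Helly's theorem, so do those indexed by some $B\subseteq Z$ with $|B|\le d+1$. Then $\ell_B=\ell_Z$, and $x_B=x_Z$ by uniqueness.

By (F2), $x_T=x_Z$ whenever $B\subseteq T\subseteq Z$. Call $i\in Z$ *essential in $Z$* if $x_{Z\setminus\{i\}}\ne x_Z$. Essential elements lie in $B$, so there are at most $p$ of them. Finally, put $\mathcal X=\{x_Z:Z\subseteq[N]\}$. By (F1) and (F2), $x=x_{G(x)}$ for every $x\in\mathcal X$.

**Proof of (i).** Since $k<N$, the set $G(x_k^\circ)$ is nonempty. Point 2 gives a design in $\mathcal X$ with level at most $\ell_k^\circ$ and at most $k$ violations. By (F1), a successful trial does not raise the level, and by construction it lowers $v$. This proves the first assertion.

If $J=0$, only one program is solved. Let $J\ge1$. Then $cs<1$, so
$$s<0.01,\qquad K>99D.\tag{6}$$
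In particular $K<\gamma k<2k$, whence $1/s\le k+1$. If $J\ge2$, then $100<c\le c^{J-1}<10\ln(1/s)$. This gives $1/s>e^{10}$ and $c^J<100\ln^2(1/s)<1/s$. In all cases, therefore,
$$t_J<1,\qquad c^J\le\max\{c,\ 100\ln^2(k+1)\}.\tag{7}$$

A successful trial lowers $v$ by more than $p/t_J=(K+p)/c^J$, so there are fewer than $c^J$ successes. At most $1+(c^J+1)JM$ programs are thus solved. With $W=\ln((\bar k+3)/\beta)>1$, we have $L\le W$, $c^J=O(W^2)$, $J=O(W)$ and $M=O(W)$, all with absolute constants. This proves (i).

**Proof of (iii).** The following is established in [1, Appendix A, from (15) onward]. For each $k$, the left-hand side of (1) bounds the probability that there exists $I\subseteq[N]$ with
$$|I|=k,\qquad A(x_{[N]\setminus I})=I,\qquad V(x_{[N]\setminus I})>\varepsilon_k.$$
Sum over $k$. With probability at least $1-\beta$, every $x\in\mathcal X$ with $v(x)\le\bar k$ then satisfies $V(x)\le\varepsilon_{v(x)}$. The left-hand side of (1) increases with $k$ and decreases with $\varepsilon_k$, so $\varepsilon_k$ increases with $k$. Since $\tilde x_k\in\mathcal X$ and $v(\tilde x_k)\le k$, (iii) follows.

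**Two lemmas for (ii).** For $s\in(0,1)$ and fixed scenarios, let $P_s$ be the law on $\mathcal X$ of $x_T$, where $T$ is an $s$-thinning of $[N]$.

*Lemma 1:* Fix the scenarios. Let $x\in\mathcal X$ and $s\le t\le1$, and let $Z$ be a $t$-thinning of $G(x)$. Then:

(a) $\mathbb E\,|A(x_Z)\setminus A(x)|\le p/t$;

(b) $\mathbb P\{x_Z=y\}\le(t/s)^p(1-s)^{-v(x)}P_s(y)$ for all $y\in\mathcal X$. ⋆

*Proof.* (a) For $i\in G(x)$, let $q_i=\mathbb P\{i\in A(x_{Z\setminus\{i\}})\}$. The event defining $q_i$ is independent of $\{i\in Z\}$. By (F1) and (F2), $i\in A(x_Z)$ with probability $(1-t)q_i$, and $i$ is essential in $Z$ with probability $tq_i$. Since $\sum_itq_i\le p$, the claim follows.

(b) An $s$-thinning $T$ of $[N]$ avoids $A(x)$ with probability $(1-s)^{v(x)}$. Given this event, $T$ has the law of an $(s/t)$-thinning of $Z$. Given $Z$, such a thinning contains a chosen basis of $Z$ with probability at least $(s/t)^p$, and then its solution is $x_Z$. Hence $P_s(y)\ge(1-s)^{v(x)}(s/t)^p\,\mathbb P\{x_Z=y\}$. ∎

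For a probability $Q$ on $\mathcal X$, write $Q[\cdot]$ for the average with respect to $Q$. In the next lemma, $Q$ and $Q'$ may depend on the scenarios.

*Lemma 2:* Fix $s,\lambda\in(0,1)$ and $\Lambda>0$, and put $\psi=\lambda/(2(1-\lambda))$. Each of the following statements holds with probability at least $1-e^{-\Lambda}$ over the scenarios.

(a) For all $h$ and all probabilities $Q\le e^hP_s$,
$$(1-s)N\,Q[V]\le Q[v]+\psi\,Q[v]+\frac{\Lambda+h}{\lambda}+p.$$

(b) For all $h,h'$ and all probabilities $Q\le e^hP_s$ and $Q'\le e^{h'}P_s$,
$$(1-s)N\big(Q'[V]-Q[V]\big)\le Q'[v]-Q[v]+\psi\rho+\frac{\Lambda+h+h'}{(1-s)\lambda}+p+\frac{2p+s(Q[v]+Q'[v])}{1-s},$$
where $\rho$ is the mean of $|A(y)\triangle A(y')|$ for $(y,y')\sim Q\times Q'$. ⋆

*Proof.* We first determine how often an index is absent from a thinning with a given solution. Fix the scenarios, let $T$ be an $s$-thinning of $[N]$, and define
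$$\sigma_i(y)=\mathbb P\{i\notin T\mid x_T=y\},\qquad w_i(y)=\mathbb P\{i\text{ is essential in }T\mid x_T=y\}.$$
Then $\sum_iw_i(y)\le p$, and
$$\sigma_i(y)=1\ \text{ if }i\in A(y),\qquad \sigma_i(y)=(1-s)(1-w_i(y))\ \text{ if }i\notin A(y).\tag{8}$$
The first case is (F1). In the second, (F2) shows that $T\mapsto T\cup\{i\}$ is a bijection from the sets with solution $y$ that omit $i$ to the sets with solution $y$ that contain $i$ as a non-essential element. This map multiplies probabilities by $s/(1-s)$. Hence $\sigma_i+\frac{s}{1-s}\sigma_i+w_i=1$, which is (8).

We now prove (b). Let $a_i(y)$ be the indicator of $i\in A(y)$. For a pair $(y,y')$, put
$$f_i=a_i(y')-a_i(y),\qquad \bar f=V(y')-V(y),\qquad g_i(y,y')=\lambda\bar f+\ln(1-\lambda f_i).$$
Take deterministic sets $T,T'$ and $(y,y')=(x_T,x_{T'})$. Given the scenarios indexed by $T\cup T'$, the $f_i$ with $i\notin T\cup T'$ are independent with mean $\bar f$. Since $(1-\lambda\bar f)e^{\lambda\bar f}\le1$, the variable
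$$\exp\Big(\sum_{i\notin T\cup T'}g_i(x_T,x_{T'})\Big)$$
has expectation at most 1 over the scenarios.

Average this variable over two independent $s$-thinnings $T,T'$. By Markov's inequality, the average is at most $e^\Lambda$ with probability at least $1-e^{-\Lambda}$. Fix scenarios for which this is so. Condition on $x_T=y$ and $x_{T'}=y'$, which leaves $T$ and $T'$ independent. Jensen's inequality gives
$$\sum_{y,y'}P_s(y)P_s(y')e^{F(y,y')}\le e^\Lambda,\qquad F(y,y'):=\sum_i\sigma_i(y)\sigma_i(y')g_i(y,y').$$
The bounds on $Q$ and $Q'$, and Jensen's inequality once more, yield
$$(Q\times Q')[F]\le\Lambda+h+h'.\tag{9}$$

It remains to bound $F$ from below. Write $\tau_i=\sigma_i(y)\sigma_i(y')$. For $f\in\{-1,0,1\}$ one has $\ln(1-\lambda f)\ge-\lambda(f+\psi f^2)$, so
$$F/\lambda\ge\bar f\sum_i\tau_i-\sum_i\tau_if_i-\psi\sum_i\tau_if_i^2.$$
By (8), $(1-s)(1-w_i)\le\sigma_i\le1-s+sa_i$. Therefore
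$$-2p\le\sum_i\tau_i-(1-s)^2N\le s\big(v(y)+v(y')\big).$$
Moreover, $\tau_i=(1-s)(1-w_i(y))$ when $f_i=1$, and $\tau_i=(1-s)(1-w_i(y'))$ when $f_i=-1$. Hence
$$\sum_i\tau_if_i\le(1-s)\big(v(y')-v(y)+p\big),\qquad \sum_i\tau_if_i^2\le(1-s)\,|A(y)\triangle A(y')|.$$
Using $|\bar f|\le1$, we obtain
$$F/\lambda\ge(1-s)^2N\bar f-2p-s\big(v(y)+v(y')\big)-(1-s)\big(v(y')-v(y)+p+\psi|A(y)\triangle A(y')|\big).$$
Insert this in (9) and divide by $1-s$ to get (b).

For (a), use a single thinning, with $f_i=a_i(y)$ and $\bar f=V(y)$. The same argument gives $Q[F]\le\Lambda+h$, where
$$F(y)=\sum_i\sigma_i(y)\big(\lambda V(y)+\ln(1-\lambda a_i(y))\big).$$
By (8), $F(y)/\lambda\ge(1-s)NV(y)-p-(1+\psi)v(y)$, and (a) follows. ∎

**Proof of (ii).**

*Step 1: the output resists further trials.* The parameters $s$, $J$ and $t_j$ depend on $k$ only through $K$. Given the scenarios, call $x\in\mathcal X$ *$K$-settled* if $v(x)\le K$ and, for each $j\le J$, a trial from $x$ at rate $t_j$ succeeds with probability at most $1/2$.

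At level $k$ the procedure visits at most $k+1$ designs. Conditionally on the past, a visited design that is not $K$-settled survives all its trials with probability at most $2^{-M}$. Thus all outputs are settled, except with probability at most $(\bar k+1)^22^{-M}\le\beta/2$.

*Step 2: a chain of approximations.* Let $x$ be $K$-settled. Put $\kappa=K+p$, so that $p/t_j=\kappa c^{-j}$ for $j\le J$. For $j\le J$, let $Q_j$ be the law of $x_Z$ in a trial at rate $t_j$, conditioned on the trial not succeeding. Let $t_{J+1}=1$, and let $Q_{J+1}$ be the point mass at $x=x_{G(x)}$.

The conditioning events have probability at least $1/2$, and $(1-s)^{-K}=(1+p/K)^K\le e^p$. Lemma 1(b) therefore gives
$$Q_j\le e^{h_j}P_s,\qquad h_j:=\ln2+p+p\ln(t_j/s),\qquad 1\le j\le J+1.\tag{10}$$

For $j\le J$, Lemma 1(a) gives $Q_j\big[|A(\cdot)\setminus A(x)|\big]\le2p/t_j$. The outcome $y$ of an unsuccessful trial satisfies $|A(x)\setminus A(y)|\le|A(y)\setminus A(x)|+p/t_j$. Hence
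$$Q_j[v]\le K+2\kappa c^{-j},\qquad Q_j\big[|A(\cdot)\triangle A(x)|\big]\le5\kappa c^{-j}.\tag{11}$$
Both inequalities hold trivially for $j=J+1$ as well.

*Step 3: choice of the parameters.* Since $\ln\gamma\ge1/(5\sqrt D+1)$, the number $R$ of values of $K$ used for $k\le\bar k$ satisfies $R\le(5\sqrt D+3)\ln(\bar k+3)$. Put
$$\Lambda_j=L+\ln(20\sqrt D+12)+j\ln2,\qquad j\ge0.$$
Then $R\sum_{j\ge0}e^{-\Lambda_j}\le\beta/2$.

Let $z=D/p$, and define
$$\rho_0=K(1+4/c),\qquad H_0=L+8p+2p\ln z,$$
$$\rho_j=5.05\,\kappa c^{-j},\qquad H_j=20jD+1.02\,p\ln(1/s)\,\mathbf 1_{\{j=J\}},\qquad 1\le j\le J.$$
By (11) and $\kappa\le2K$, we have $Q_1[v]\le\rho_0$. By (11) and $c>100$, the mean of $|A(y)\triangle A(y')|$ under $Q_j\times Q_{j+1}$ is at most $\rho_j$.

We next check that $H_j$ dominates the complexity terms of Lemma 2. We have $t_1/s\le c$, also when $J=0$. Since $\ln(40\sqrt p+24)\le2.2p$ for $p\ge2$,
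$$\Lambda_0+h_1\le L+2.2p+\tfrac12\ln z+p+p\ln(100z)\le H_0.$$
From $\ln z\le\min\{L/p,\sqrt{L/p}\}$ we get
$$H_0\le8D,\qquad H_0\le\big(\sqrt L+\sqrt{8p}\big)^2,\qquad p\ln c\le4.61D.\tag{12}$$
Let $1\le j\le J$. Using (12) and $\ln2\le0.35D$, we find:

- $\Lambda_j+h_j\le8.35\,jD$;
- $h_{j+1}\le10.6\,jD$ if $j<J$;
- $h_{J+1}\le1.35D+p\ln(1/s)$.

Together with (6), these give $(\Lambda_j+h_j+h_{j+1})/(1-s)\le H_j$.

Finally, choose $\lambda_j\in(0,1)$ by $\lambda_j/(1-\lambda_j)=\sqrt{2H_j/\rho_j}$, and let $\psi_j$ be the corresponding value of $\psi$. Then
$$\psi_j\rho_j+H_j/\lambda_j=\sqrt{2\rho_jH_j}+H_j.$$
None of $\Lambda_j,\rho_j,H_j,\lambda_j$ depends on the scenarios.

*Step 4: summing along the chain.* For each of the $R$ values of $K$, apply Lemma 2(a) with $(\lambda_0,\Lambda_0)$, and Lemma 2(b) with $(\lambda_j,\Lambda_j)$ for $1\le j\le J$. All these statements hold together with probability at least $1-\beta/2$.

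On this event, let $x$ be any $K$-settled design. Use (a) for $Q_1$ and (b) for each pair $(Q_j,Q_{j+1})$. By (11), $sQ_j[v]\le1.02p$. With (6), the last two terms in (b) thus add up to at most $6p$. The averages of $V$ and of $v$ telescope, and we obtain
$$(1-s)NV(x)\le v(x)+U,\qquad U:=U_0+\sum_{j=1}^JU_j,\tag{13}$$
where
$$U_0=\sqrt{2\rho_0H_0}+H_0+p,\qquad U_j=\sqrt{2\rho_jH_j}+H_j+6p.$$

*Step 5: evaluation of $U$.* By (12) and $\sqrt{1+4/c}\le1+2/c$,
$$U_0\le\sqrt{2KL}+4\sqrt{Kp}+\frac8c\sqrt{KD}+9D\le\sqrt{2KL}+4.08\sqrt{Kp}+9D.$$

Suppose $J\ge1$. We use $\sum_{j\ge1}j10^{-j}=10/81$, the identity $\sqrt{\kappa p}=p/\sqrt s$, and four estimates.

- Since $Dc^{-j}\le p\,100^{-j}$, we have $\sum_{j=1}^J\sqrt{2\rho_j\cdot20jD}\le\sqrt{202}\cdot\frac{10}{81}\sqrt{\kappa p}\le1.76\sqrt{\kappa p}$.
- Since $c^J\ge10\ln(1/s)$, we have $\sqrt{2\rho_J\cdot1.02\,p\ln(1/s)}\le1.02\sqrt{\kappa p}$.
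- Since $\ln u\le0.461\sqrt u$ for $u\ge100$, we have $1.02\,p\ln(1/s)\le0.48\sqrt{\kappa p}$.
- For $2\le j\le J$, (7) gives $\sqrt{\kappa p}>pc^{j/2}\ge10^jD$. Hence $\sum_{j=1}^J(20jD+6p)\le26D+0.61\sqrt{\kappa p}$.

Adding these, and using $\kappa\le K/0.99$, we get
$$\sum_{j=1}^JU_j\le3.9\sqrt{Kp}+26D.$$

Since $1/(1-s)=1+p/K$ and $v(x)\le K$, (13) implies $NV(x)\le v(x)+U+p(1+U/K)$. If $J=0$, then $U\le14.5K$ because $K\ge D$. If $J\ge1$, then $U\le2K$ by (6). Therefore
$$NV(x)-v(x)\le\begin{cases}\sqrt{2KL}+4.08\sqrt{Kp}+24.5D,&J=0,\\[2pt] \sqrt{2KL}+8\sqrt{Kp}+38D,&J\ge1.\end{cases}$$

It remains to pass from $K$ to $k$. If $K=D$, then $J=0$ and the right-hand side is at most $30D$. Otherwise $K<\gamma k$, so $\sqrt K\le\sqrt k\,\big(1+\frac{1}{10\sqrt D}\big)$. As $D\ge p\ge2$ and $D\ge L$,
$$\sqrt{2KL}\le\sqrt{2kL}+0.1\sqrt{kp},\qquad 8\sqrt{Kp}\le8.6\sqrt{kp}.$$
In every case,
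$$NV(x)\le v(x)+\sqrt{2kL}+9\sqrt{kp}+38D.$$
The exceptional events of Steps 1 and 4 have total probability at most $\beta$. Outside them, the last inequality applies to every $\tilde x_k$, and $v(\tilde x_k)\le k$. This proves (ii). ⋆

### B. Proof of (4)

Let $\Pi_m$ be a Poisson variable with mean $m$. From $k!\le e\sqrt k\,(k/e)^k$ and $\ln(1+u)\ge u-u^2/2$ for $u\ge0$, we have, for $m\ge k\ge1$,
$$\mathbb P\{\Pi_m\le k\}\ge\frac{e^{-m}m^k}{k!}\ge\frac1{e\sqrt k}\exp\Big(-\frac{(m-k)^2}{2k}\Big).\tag{14}$$

By the Poisson limit of the binomial law, $N\varepsilon_k$ converges to the unique solution $m$ of
$$\binom{d+k}k\mathbb P\{\Pi_m\le d+k\}=\frac\beta{k+1}.$$
For $k\ge8$ we have $e\sqrt k\le k+1$. If $m\le k$, monotonicity in $m$ and (14) would make the left-hand side at least $1/(k+1)$, which is impossible. So $m>k$, and (14) gives
$$\frac{(m-k)^2}{2k}\ge\ln\binom{d+k}{k}+\ln\frac1\beta.$$
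Since $\binom{d+k}k\ge(1+k/d)^d$, (4) follows. ⋆

### C. Proof of Theorem 2

**The constant $C_0$.** Consider Example 1 with greedy candidates. Let $\Gamma_n$ be the sum of the first $n$ terms of a sequence of independent exponential variables with mean 1. As $N\to\infty$, the vector $\big(N(1-\ell_k^*)\big)_{k\le\bar k}$ converges in law to $(\Gamma_{k+1})_{k\le\bar k}$. Since $u_k$ does not depend on $N$, (5) implies
$$\mathbb P\{\Gamma_{k+1}>u_k\text{ for some }k\le\bar k\}\le\beta.\tag{15}$$
Suppose $C_0<1$, and pick $a\in(C_0,1)$.

First let $\beta=1/2$, so that $L\sim\ln\ln\bar k$. The Darling–Erdős theorem [21] applies to sums of independent, identically distributed, standardized variables with finite third absolute moment. It implies that
$$\frac1{\sqrt{2\ln\ln n}}\max_{1\le k\le n}\frac{\Gamma_k-k}{\sqrt k}\to1\quad\text{in probability as }n\to\infty.$$
Apply this with $n=\bar k$ and with $n=\lfloor\ln\bar k\rfloor$. With probability tending to 1, some $k\in(\ln\bar k,\bar k]$ satisfies
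$$\Gamma_{k+1}>\Gamma_k>k+a\sqrt{2k\ln\ln\bar k}.$$
For large $\bar k$, the right-hand side exceeds $u_k$ throughout this range of $k$. This contradicts (15).

Next let $k=\bar k$ and $\beta=e^{-\sqrt k}$, so that $L\sim\sqrt k$. For large $k$ we have $(u_k-k)^2\le2a^2k\sqrt k$. By (14),
$$\mathbb P\{\Gamma_{k+1}>u_k\}=\mathbb P\{\Pi_{u_k}\le k\}\ge\frac{e^{-a^2\sqrt k}}{e\sqrt k}>\beta$$
for large $k$, which again contradicts (15). Either choice of $\beta$ thus forces $C_0\ge1$.

**The constant $C_1$.** Consider Example 2 with $\beta=1/2$. Let $N_j$ be the number of scenarios equal to $j$. The ball described in the example violates at most
$$S=\sum_{i=1}^n\min\{N_{2i-1},N_{2i}\}$$
scenarios. Let $\mu=\mathbb E\min\{\Pi_m,\Pi_m'\}$, where $\Pi_m'$ is an independent copy of $\Pi_m$, and set $k=\bar k=\lfloor n(\mu+1)\rfloor$. Use the ball as the candidate at level $\bar k$ when $S\le\bar k$. In all other cases, and at all other levels, use $x_{[N]}$.

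As $N\to\infty$, the counts $N_1,\dots,N_d$ converge in law to independent Poisson variables with mean $m$. By the law of large numbers, $\mathbb P\{S\le k\}>1/2$ once $n$, and then $N$, are large enough. On the event $\{S\le k\}$, the returned design has $NV\ge nm$. Hence (5) requires $nm\le u_k$.

Divide by $n$ and let $n\to\infty$ with $m$ fixed. Since $L=O(\ln\ln n)$, we obtain
$$m-\mu\le1+C_1\sqrt{2(\mu+1)}+2C_2.$$
By the central limit theorem and the boundedness of the normalized second moments,
$$m-\mu=\tfrac12\,\mathbb E|\Pi_m-\Pi_m'|\sim\sqrt{m/\pi}\qquad\text{as }m\to\infty.$$
Dividing by $\sqrt m$ and letting $m\to\infty$ gives $C_1\ge1/\sqrt{2\pi}$. ⋆
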